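# The Price of Disjunction in Interactive Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes showed that any monotone circuit of submodular cover constraints can be covered greedily against adversarial responses. Their approximation ratio grows linearly with the size of the largest OR. Without interaction, a single OR adds nothing to the ratio. We show that with interaction the linear loss is essentially unavoidable for worst case cost. For one OR of modular constraints with thresholds at most 3, on instances of size $N$, it is PSPACE-hard to distinguish optimal cost at most $N^{\epsilon}$ from optimal cost at least $N^{1-\epsilon}$. No deterministic polynomial time strategy has ratio $N^{1-\epsilon}$ unless P = PSPACE. In the value oracle model, with computation time unrestricted, we show that the greedy ratio is optimal for every monotone circuit, up to factors polylogarithmic in the number of constraints. As an application, resolution depth and clause space of 3-CNF formulas are PSPACE-hard to approximate within $N^{1-\epsilon}$. Resolution width is EXPTIME-hard to approximate within this factor, so unconditionally no polynomial time algorithm does so.

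## 1. Background

Suppose a help desk must question a customer until it can justify one of $k$ remedies. For remedy $i$, a function $F_i(S)$ measures the evidence contained in a set $S$ of question-response pairs, and the remedy is justified once $F_i(S)\ge\alpha_i$. Evidence has diminishing returns, so we take $F_i$ to be *submodular*: for distinct $a,b\notin S$,

$$F_i(S+a)+F_i(S+b)\ \ge\ F_i(S)+F_i(S+a+b).$$

Throughout, the $F_i$ are also integer valued, monotone non-decreasing, and zero on the empty set. The thresholds are nonnegative integers bounded by $\alpha$. An additive function is called *modular*.

If the customer's answers are known in advance, the number of remedies is irrelevant. The greedy algorithm covers each constraint within a factor $1+\ln\alpha$ of optimal (Wolsey, 1982), and we keep the cheapest of the $k$ solutions. A real customer's answers are not known in advance, and they need not fit any model. We must then choose questions without knowing which remedy the answers will support.

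Guillory and Bilmes (2010; 2011) developed a general approach to such problems. To handle adversarial noise, they showed that the OR of two submodular cover constraints is again such a constraint, with the product of the two thresholds. An AND adds thresholds. An AND of $m$ ORs, each over at most $w$ constraints, therefore becomes a single constraint, and their worst case greedy algorithm has ratio

$$1+\ln m+w\ln\alpha. \tag{1}$$

Their noise model needs only $w=2$, and they suggested that the general reduction would be useful for small $w$. For the help desk, $w=k$.

The OR construction has since been used for Boolean function evaluation (Deshpande et al., 2014) and decision region determination (Navidi et al., 2020). Exponentially large thresholds are sometimes necessary (Deshpande et al., 2014; Bach et al., 2018), but this limits only algorithms that reduce to one constraint. Deeper circuits are hard even without interaction (Dinur & Safra, 2004; see also Chlamtáč et al., 2023), but those results say nothing about a single OR. We ask whether any efficient strategy can avoid the factor $w$ in (1).

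## 2. Interactive Circuit Cover

In the noisy model of Guillory and Bilmes (2011) the target may lie outside the hypothesis class, so any response to any question is possible. We keep this assumption and allow an arbitrary circuit. Unit costs and binary responses suffice for our lower bounds.

> **Interactive Circuit Cover**
>
> **Given:**
> - Question set $Q$ and response set $R=\{0,1\}$
> - Submodular functions $F_1,\dots,F_k$ on subsets of $Q\times R$, with thresholds $\alpha_1,\dots,\alpha_k$
> - A nonconstant monotone function $g:\{0,1\}^k\to\{0,1\}$
>
> **Protocol:** The questioner asks a new question $q$. The responder, who sees the history, picks any $r\in R$. The pair $(q,r)$ joins $\hat S$.
>
> **Goal:** With as few questions as possible, make $g$ true on the truth values of the constraints $F_i(\hat S)\ge\alpha_i$.

An instance is *feasible* if asking every question always achieves the goal. We write OPT for the least worst case number of questions. A strategy has ratio $\rho$ on an instance if its worst case cost is at most $\rho\cdot\mathrm{OPT}$.

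A set $B$ of inputs is *blocking* if $g$ is false whenever all inputs in $B$ are false. The function $g$ is the AND, over minimal blocking sets $B$, of the OR of $B$. The *OR size* $w$ of $g$ is the largest size of a minimal blocking set. There are at most $k^w$ such sets, so (1) is at most $1+w\ln(k\alpha)$.

A *pattern* is a set $A$ of at most three pairs on distinct questions. It defines the modular constraint $|\hat S\cap A|\ge|A|$. An instance is *simple* if $g$ is a single OR and every constraint is defined by a pattern. Its size $N$ is the number of questions plus the number of constraints. If the responses were known in advance, three questions would solve any feasible simple instance.

Our main result is proved in Section 4.

**Theorem 1.** *Fix $0<\epsilon<1/2$. For feasible simple instances, it is PSPACE-hard to distinguish $\mathrm{OPT}\le N^{\epsilon}$ from $\mathrm{OPT}\ge N^{1-\epsilon}$. If a deterministic polynomial time strategy has ratio $N^{1-\epsilon}$ on all feasible simple instances, then* P = PSPACE.

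On these instances $w\le N$, and (1) is at most $1+w\ln3$. The exponent is therefore optimal, both in $N$ and in $w$.

The lower bound survives if the questioner receives refunds. Suppose it may discard pairs from $\hat S$ at any time. A discarded question may be asked again and answered differently. Let MEM be the least $j$ such that the questioner can force the goal in finitely many steps while always keeping $|\hat S|\le j$. Clearly $\mathrm{MEM}\le\mathrm{OPT}$.

**Theorem 2.** *Fix $0<\epsilon<1/2$. For feasible simple instances:*

*(a) It is PSPACE-hard to distinguish $\mathrm{OPT}\le N^{\epsilon}$ from $\mathrm{MEM}\ge N^{1-\epsilon}$.*

*(b) It is EXPTIME-hard to distinguish $\mathrm{MEM}\le N^{\epsilon}$ from $\mathrm{MEM}\ge N^{1-\epsilon}$.*

Section 5 gives an unconditional lower bound for every circuit in the value oracle model. All of our results concern a responder who is unrestricted and sees the questions. We make no claim about average case cost, and we do not determine the best ratio for constant $w$.

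## 3. Application to Resolution

Treat each question as a Boolean variable, and replace each pattern by the clause that forbids it. A feasible simple instance becomes an unsatisfiable 3-CNF formula with $N$ variables and clauses in total. The questioner's task is to find a falsified clause.

A resolution refutation derives the empty clause by steps that infer $C\vee D$ from $C\vee x$ and $D\vee\neg x$. Its *length* is its number of clauses, its *depth* is its longest chain of inferences, and its *width* is the size of its largest clause. Its *clause space* is the largest number of clauses held in memory at once. For a formula, each measure is minimized separately over refutations. We use the following known facts about unsatisfiable 3-CNF formulas.

1. Depth equals OPT (see Urquhart, 2011). Consequently $\log_2\text{length}\le\text{depth}+1$.
2. Clause space is at most $\text{depth}+2$ (Esteban & Torán, 2001).
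3. Width differs from MEM by at most 3, and clause space is at least $\text{width}-3$ (Atserias & Dalmau, 2008).
4. If the width is at least 3, then $\log_2\text{length}=\Omega((\text{width}-3)^2/N)$ (Ben-Sasson & Wigderson, 2001).

**Corollary 1.** *Fix $0<\epsilon<1/2$. Given an unsatisfiable 3-CNF formula of size $N$, it is PSPACE-hard to distinguish whether depth, clause space, width and $\log_2$ length are all at most $N^\epsilon$ or all at least $N^{1-\epsilon}$. In particular, deciding whether a formula has a refutation within a given clause space is PSPACE-complete.*

*Proof.* Apply Theorem 2(a) with $\epsilon/3$. In the first case all four quantities are at most $N^{\epsilon/3}+3$. In the second case all four are $\Omega(N^{1-2\epsilon/3})$. This gives the gap for large $N$. A refutation of bounded clause space can be guessed step by step in polynomial space, so membership follows from Savitch's theorem. □

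**Corollary 2.** *For every fixed $\epsilon>0$, approximating the resolution width of unsatisfiable 3-CNF formulas within $N^{1-\epsilon}$ is EXPTIME-hard. No polynomial time algorithm achieves this factor.*

*Proof.* Assume $\epsilon<1$, and combine Theorem 2(b) for $\epsilon/3$ with fact 3. The time hierarchy theorem gives P ≠ EXPTIME. □

The threshold 3 in our theorems cannot be lowered. An unsatisfiable 2-CNF formula has a variable $x$ with implication paths from $x$ to $\neg x$ and back (Aspvall et al., 1979). Ask $x$, and then bisect the path from the true literal to the false one. This finds a falsified clause with $O(\log N)$ questions.

Computing depth exactly is PSPACE-complete (Chan, 2013), and computing width exactly is EXPTIME-complete (Berkholz, 2012). The strongest PSPACE-hardness of approximation that we know of in this area is for additive constants, via pebble games (Chan et al., 2015). To our knowledge, PSPACE-hardness of clause space was open even for exact computation. Nordström (2013) surveys these measures.

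The closest earlier work is that of Atserias and Müller (2020), who proved that automating resolution is NP-hard. A polynomial NP-hardness gap for OPT can be read from the layered version of their formulas (de Rezende et al., 2021). Cavalar et al. (2026) recently applied the same method to learning monotone circuits. We take from Atserias and Müller the idea of making an adversary exhibit an exponentially large object in a small table. Their object is a refutation. Ours is a winning strategy in a succinctly described game, which is what yields PSPACE and EXPTIME. Formulas describing strategies in explicitly given games were studied by Beckmann et al. (2014).

To obtain the optimal exponent, we confine the pointers of the table to an expander. This follows the sparse pigeonhole formulas of Ben-Sasson and Wigderson (2001); see also de Rezende (2021). Our responder adapts the closure and matching arguments of Alekhnovich and Razborov (2003) and Ben-Sasson and Galesi (2003).

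## 4. Reduction and Analysis

### 4.1. Games and tables

A *game* has positions $\{0,1\}^\ell$, a start position $x_0$, and a Boolean circuit $M(x,a,y)$ with gates of fan-in at most two. Its size $s$ is $\ell$ plus the number of gates. In each round, at position $x$, the *challenger* names a bit $a$. The *defender* must then move to some $y$ with $M(x,a,y)=1$, and loses if there is none.

A set $W$ of positions is *defensible* if for every $x\in W$ and every $a$ there is a $y\in W$ with $M(x,a,y)=1$. A position is *safe* if it belongs to a defensible set. Thus every challenge at a safe position has a safe reply. If $x_0$ is not safe, the challenger can force a win in finitely many rounds, because the positions from which it cannot do so form a defensible set.

Call a game *$n$-large* if every defensible set containing $x_0$ has more than $n$ positions. For $n$ a power of two, any game can be made $n$-large. Append to the position a register of $\log_2n+1$ bits, and require each move to shift the challenge bit into it. Every register value then occurs in every nonempty defensible set. This adds $O(\log n)$ to the size and changes neither the winner nor the number of rounds.

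We use the following form of the lossless expander theorem.

**Expanders** (Capalbo et al., 2002). *There are constants $d\ge1$, $\delta>0$ and $n_0$ such that, for every power of two $n\ge n_0$, one can construct in polynomial time a bipartite graph with the following properties. It has $2n$ left vertices, $n$ right vertices, and left degree at most $d$. Every left set $X$ with $|X|\le\delta n$ has a neighborhood $\Gamma(X)$ satisfying*

$$|\Gamma(X)|\ \ge\ \tfrac{31}{32}\,d\,|X|. \tag{2}$$

Define $K\triangleq\lfloor\delta n\rfloor-2$, and take $n_0$ large enough that $K\ge1$. Some two left vertices share a neighbor, so (2) gives $2d-1\ge\frac{31}{16}d$. Hence $d\ge16$.

Fix an $n$-large game of size $s$. We build a simple instance in which the responder claims to hold a defensible set in a table of $n$ *slots*. Each slot $v$ has two *ports*, $(v,0)$ and $(v,1)$, one for each challenge. The *owner* of the port $p=(v,a)$ is $o(p)=v$. Identify the ports with the left vertices of the expander and the slots with its right vertices.

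The questions are the following bits.

- Each slot $v$ has $\ell$ *label* questions $x_{v,j}$, forming a position $x_v$.
- Each port $p$ has $\ell$ *reply* questions $y_{p,j}$, forming a position $y_p$.
- Each port $p$ has a *pointer* question $e_{p,u}$ for every $u\in\Gamma(p)$.
- Each port $p=(v,a)$ has one question for every gate of a fan-in two circuit computing
$$M(x_v,a,y_p)\wedge\bigvee_{u\in\Gamma(p)}e_{p,u}.$$

Number the slots $1,\dots,n$. The patterns list the ways in which the table can be wrong.

- **(P1)** A label bit of slot 1 differs from the corresponding bit of $x_0$.
- **(P2)** The value of a gate is inconsistent with its inputs, or an output gate is 0.
- **(P3)** For some $p$, $u$ and $j$, we have $e_{p,u}=1$ and $y_{p,j}\ne x_{u,j}$.

Each offending assignment is a separate pattern on at most three questions. Since $d$ is constant, $n\le N=O(ns)$.

**Lemma 1.** *The instance is feasible. If the challenger can force a win, then $\mathrm{MEM}=O(s)$. If it can do so within $t\ge1$ rounds, then $\mathrm{OPT}=O(ts)$.*

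*Proof.* Suppose a complete set of responses contains no pattern. By (P1) the labels include $x_0$, and by (P2) and (P3) they form a defensible set. There are at most $n$ labels, which contradicts $n$-largeness. So the instance is feasible.

The questioner simulates the challenger and stops as soon as a pattern appears. It first asks for the label of slot 1, which must be $x_0$. Suppose it holds the label of a slot $v$, and this label is the current position $x$. Let $a$ be the challenger's move at $x$. The questioner asks all questions of the port $p=(v,a)$, reusing any responses it already holds. Unless (P2) occurs, $y_p$ is a legal reply and some $e_{p,u}$ equals 1. It then asks for the label of $u$. Unless (P3) occurs, this label is $y_p$, and the simulation continues from $u$.

Each round takes $O(s)$ questions. A pattern must appear by the round in which the defender has no legal reply. This bounds OPT. For MEM, discard everything except the label of $u$ at the end of each round. □

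### 4.2. The responder

Assume now that $x_0$ is safe. No complete table is correct, but the responder can keep a small part of one correct and move that part as questions arrive.

A *plan* consists of a set $P$ of ports, a target $\tau(p)\in\Gamma(p)$ for each $p\in P$, and a safe position $\lambda(v)$ for each slot $v$ in

$$L(P)\triangleq\{1\}\cup o(P)\cup\tau(P).$$

We require that $\lambda(1)=x_0$, and that $M(\lambda(v),a,\lambda(\tau(p)))=1$ for every $p=(v,a)\in P$.

A plan answers the label questions of the slots in $L(P)$ according to $\lambda$. For $p\in P$, it sets $y_p=\lambda(\tau(p))$, sets $e_{p,u}=1$ exactly when $u=\tau(p)$, and gives the gates their true values. These answers contain no pattern. Indeed, (P1) is excluded by $\lambda(1)=x_0$. A pattern of type (P2) or (P3) includes a question of some port. That port would have to lie in $P$, where the answers are correct by construction.

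Restricting a plan to a subset of $P$ gives another plan, and it changes none of the answers that remain defined. Call a plan *roomy* if

$$|\Gamma(p)\cap L(P)|\le d/2\quad\text{for every port }p\notin P.$$

The plan with $P=\emptyset$ is roomy. The next two lemmas show that roomy plans can be shrunk and extended.

**Lemma 2.** *Let $P$ be the port set of a roomy plan, and let $A\subseteq P$ with $|A|\le K$. The plan has a roomy restriction to some $P'$ with $A\subseteq P'$ and $|P'|\le2K$.*

*Proof.* Start with $P'=A$. While some port outside $P'$ has more than $d/2$ neighbors in $L(P')$, add it to $P'$. Such a port belongs to $P$, since $L(P')\subseteq L(P)$ and the original plan is roomy. The process ends with a roomy restriction.

At any stage let $Y=P'\setminus A$. Each port of $Y$ has fewer than $d/2$ neighbors outside $L(P')$, so

$$|\Gamma(Y)|\ \le\ |L(P')|+\tfrac d2|Y|\ \le\ 2K+1+\left(\tfrac d2+2\right)|Y|.$$

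If $|Y|$ reached $K+1$, then (2) would give $(\frac{15}{32}d-2)(K+1)\le2K+1$. This is false for $d\ge16$. Hence $|Y|\le K$. □

**Lemma 3.** *Given a roomy plan with $|P|\le2K$ and any port $p_0$, there is a roomy plan that extends it and contains $p_0$.*

*Proof.* Assume $p_0\notin P$. Write $L=L(P)$, so that $|L|\le4K+1$.

We first choose the ports to add. For a set $X$ of ports, let $Z(X)\triangleq L\cup o(X)\cup\Gamma(X)$. Start with $X=\{p_0\}$. While some port outside $P\cup X$ has more than $d/2$ neighbors in $Z(X)$, add it to $X$. The first port adds at most $d+1$ slots to $Z$, and each later port adds at most $d/2+1$. Therefore

$$|\Gamma(X)|\ \le\ |Z(X)|\ \le\ 4K+1+\tfrac d2+\left(\tfrac d2+1\right)|X|.$$

If $|X|$ reached $K+2$, then (2) would give

$$\left(\tfrac{15}{32}d-1\right)(K+2)\ \le\ 4K+1+\tfrac d2.$$

For $d\ge16$ the left side is at least $\frac{13}{32}d(K+2)\ge6K+\frac{13}{16}d$, a contradiction. So the process stops with $|X|\le K+1$.

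We next order $X$ and choose targets. The order matters because the target of one port may own another, and labels must not depend on each other cyclically. Let $Y\subseteq X$ be nonempty. At most $d|Y|$ edges leave $Y$, so the number of slots adjacent to exactly one port of $Y$ is at least

$$2|\Gamma(Y)|-d|Y|\ \ge\ \tfrac{15}{16}d|Y|.$$

At most $d|Y|/2$ of these slots lie in $L$, because the given plan is roomy and $Y\cap P=\emptyset$. At most $|Y|$ lie in $o(Y)$. Since $\frac7{16}d>1$, some $p\in Y$ has a neighbor

$$\tau(p)\ \notin\ L\cup o(Y)\cup\Gamma(Y-p). \tag{3}$$

Place $p$ last in $Y$ and repeat on $Y-p$. Starting from $Y=X$, this orders $X$ so that (3) holds for each $p$, with $Y$ consisting of $p$ and its predecessors.

Finally, process the ports in this order. For $p=(v,a)$, set $\lambda(v)=x_0$ if $v$ has no label yet. Every labeled slot now lies in the set on the right of (3), so $\tau(p)$ is unlabeled. Label it with a safe reply to challenge $a$ at $\lambda(v)$.

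The result is a plan on $P\cup X$, and no label has been changed. It is roomy because $L(P\cup X)\subseteq Z(X)$ and no further port could be added to $X$. □

Attach the label questions of slot $v$ to the port $(v,0)$, and attach every other question to its own port. A plan answers all questions attached to its ports.

> **Algorithm 1** Responder
>
> Start with the plan $P=\emptyset$. When a question $q$ is asked and $|\hat S|\le K$:
> 1. Let $A$ be the set of ports to which the questions in $\hat S$ are attached.
> 2. Shrink the plan around $A$ by Lemma 2.
> 3. Extend it to the port of $q$ by Lemma 3.
> 4. Answer $q$ according to the plan.

**Lemma 4.** *If $x_0$ is safe, then $\mathrm{MEM}>K$. Apart from finding safe replies, each response of Algorithm 1 takes polynomial time.*

*Proof.* We maintain that the plan is roomy, contains the ports of all questions in $\hat S$, and agrees with $\hat S$. Discarding pairs preserves this. So does answering a question, by Lemmas 2 and 3. The answers of a plan contain no pattern, so a questioner who never holds more than $K$ pairs never reaches the goal. The procedures in both lemmas only count neighbors and request safe replies. □

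### 4.3. Hardness

*Proof of Theorem 2.* For (a), take a quantified formula

$$\exists a_1\forall b_1\cdots\exists a_t\forall b_t\ \varphi.$$

Deciding its truth is PSPACE-complete (Stockmeyer & Meyer, 1973). A position records a round counter and the bits chosen so far. In round $i$, the defender must append the challenge bit as $a_i$, followed by a bit $b_i$ of its own choice. At a complete assignment, the defender may stay in place if $\varphi$ is false, and has no move if $\varphi$ is true. If the quantified formula is true, the challenger wins within $t+1$ rounds. Otherwise $x_0$ is safe.

For (b), recall that every language in EXPTIME is decided by an alternating machine in polynomial space (Chandra et al., 1981). We may assume that all branches halt and that each consists of pairs of steps: a binary existential choice followed by a binary universal choice. Positions are the configurations between such pairs. The challenge bit makes the existential choice, and the defender makes the universal one. The defender has no move at an accepting configuration and may stay in place at a rejecting one. If the machine accepts, the challenger wins. Otherwise $x_0$ is safe.

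Both games can be constructed in polynomial time. By padding, assume that the size $s$ is sufficiently large in terms of $\epsilon$, and in case (a) that $s\ge t+1$. Let $n$ be the least power of two that is at least $s^{\lceil4/\epsilon\rceil}$. Make the game $n$-large, which keeps its size $O(s)$, and build the instance. Then $N^\epsilon\ge s^4$.

If the challenger wins, Lemma 1 gives $\mathrm{OPT}=O(s^2)\le N^\epsilon$ in case (a), and $\mathrm{MEM}=O(s)\le N^\epsilon$ in case (b). On the other hand,

$$N^{1-\epsilon}\ \le\ O(ns)/s^4\ \le\ K. \tag{4}$$

So if $x_0$ is safe, Lemma 4 gives $\mathrm{MEM}>N^{1-\epsilon}$. □

A good strategy need not know its own worst case cost, so the second claim of Theorem 1 requires a further argument.

*Proof of Theorem 1.* The gap follows from Theorem 2(a) and $\mathrm{MEM}\le\mathrm{OPT}$.

Suppose a deterministic polynomial time strategy has ratio $N^{1-\epsilon}$. Use the reduction of Theorem 2(a) with parameter $\epsilon/3$. If the quantified formula is true, the strategy always stops within $N^{1-2\epsilon/3}$ questions, which is at most $K$ by (4). If it is false, some sequence of responses makes the strategy ask more than $K$ questions. That sequence certifies falsity and can be checked in polynomial time. Hence PSPACE = NP.

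It remains to decide satisfiability in polynomial time. Apply the same reduction to a formula $\varphi$ with no universal variables. The defender now has at most one legal reply to each challenge, and it is easy to compute. Run the strategy against Algorithm 1, using this reply wherever a safe reply is requested. Answer "satisfiable" if a requested reply does not exist, or if the strategy stops within $K$ questions. Otherwise answer "unsatisfiable".

If $\varphi$ is unsatisfiable, every position reachable from $x_0$ is safe. Algorithm 1 uses only such positions, so the simulation is the responder of Lemma 4 and neither event occurs. If $\varphi$ is satisfiable and no reply is missing, the strategy stops within $K$ questions by its guarantee. The graph computations in Lemmas 2 and 3 do not depend on safety, so the simulation takes polynomial time in both cases. Thus P = NP = PSPACE. □

## 5. Arbitrary Monotone Circuits

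We now show that the OR size governs every circuit. Here a strategy accesses the $F_i$ only by evaluating them on sets of its choice, and its computation time is unrestricted. It may be randomized, provided it always achieves the goal. Its cost is then the expected number of questions against the worst responder.

**Theorem 3.** *There is a constant $c_0>0$ with the following property. Let $g$ be any nonconstant monotone function with OR size $w$, and let $E\ge\max(w,2)$. Consider the feasible instances with circuit $g$, at most $w$ questions, and thresholds at most $w$. Every strategy that solves these instances with at most $E$ evaluations has, on one of them, cost at least*

$$c_0\,\frac{w}{\log_2^3E}\cdot\mathrm{OPT},\qquad\text{where }\mathrm{OPT}\ge1.$$

On this class the greedy algorithm uses $O(k^3)$ evaluations and has ratio at most $1+2w\ln k$. So for every $g$, the best ratio attainable with a sufficiently large polynomial number of evaluations lies between $\Omega(w/\log^3k)$ and $O(w\log k)$.

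The proof hides a target position inside a submodular function. Hiding one set in an otherwise symmetric function is a standard device in oracle lower bounds.

**Lemma 5.** *Let $\ell\ge2$ and $f(j)\triangleq\min(2j,\ j+\ell-1,\ 2\ell)$. For sets $A\subseteq U$ with $|A|=\ell$, both*

$$F(S)\triangleq f(|S\cap U|)\qquad\text{and}\qquad F^A(S)\triangleq F(S)+I(S\cap U=A)$$

*are monotone and submodular. Here $I$ is the indicator function.*

*Proof.* The function $f$ is concave and non-decreasing, which settles $F$. Since $f(\ell)+1=f(\ell+1)$, the function $F^A$ is monotone. For submodularity it suffices to consider subsets of $U$. The indicator increases the right side of the defining inequality only if $S=A$ or $S+a+b=A$. In these cases $F$ satisfies the inequality with slack

$$2f(\ell+1)-f(\ell)-f(\ell+2)=1\qquad\text{or}\qquad2f(\ell-1)-f(\ell-2)-f(\ell)=1,$$

respectively. This absorbs the indicator. □

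*Proof of Theorem 3.* Let $\ell=\lceil\log_2(4E)\rceil$. Consider the game on $\{0,1\}^\ell$ in which the only legal reply shifts the challenge bit into the position. It has size $O(\ell)$, and all its positions are safe. It is $n$-large for every $n\le w$, since $2^\ell>w$.

Build the instance of Section 4.1 for this game. For each slot $v$, let $U_v$ be the set of $2\ell$ pairs on its label questions. For $z\in\{0,1\}^\ell$, let $A_v(z)\subseteq U_v$ be the pairs that spell $z$. Add to the OR one further constraint for each slot, with threshold $2\ell$. In the *null* instance its function is $F$ from Lemma 5, with $U=U_v$. In the instance *planted at $z$*, its function is $F^{A_v(z)}$.

During play, $|\hat S\cap U_v|\le\ell$. So the null constraint is never satisfied, and the planted one is satisfied exactly when the label of $v$ has been revealed to be $z$. All these instances are feasible by Lemma 1.

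For an absolute constant $C$, the number of questions, the number of constraints, and the thresholds are all at most $Cn\ell$. Let $n\ge n_0$ be the largest power of two with $Cn\ell\le w$. If there is no such $n$, then $w=O(\ell)$ and the claimed ratio is at most 1 for small $c_0$. An instance that requires exactly one question then suffices. Otherwise $n=\Omega(w/\ell)$.

To realize the OR inside $g$, take a minimal blocking set $B$ of size $w$. Assign our constraints to inputs in $B$. Give the remaining inputs in $B$ the false constraint $0\ge1$, and give the inputs outside $B$ the true constraint $0\ge0$. By minimality of $B$ and monotonicity, $g$ now computes the OR of our constraints.

In the instance planted at $z$, the questioner can follow the proof of Lemma 1, using the bits of $z$ as challenges. Within $\ell$ rounds it finds either a pattern or a slot labeled $z$. Hence $1\le\mathrm{OPT}=O(\ell^2)$.

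Now fix the random bits of the strategy, and run it on the null instance against Algorithm 1 for $K$ questions. No pattern appears. Call $z$ *exposed* if either of the following happens for some slot $v$:

- The added function of $v$ is evaluated on a set $S$ with $S\cap U_v=A_v(z)$.
- The responses reveal the label of $v$ to be $z$.

At most $E+n\le2^\ell/2$ strings are exposed. For every other $z$, the run on the planted instance is identical and has not reached the goal after $K$ questions. Algorithm 1 does not depend on $z$. Averaging over $z$ and the random bits therefore gives a planted instance with expected cost at least $K/2$. Its ratio is $\Omega(n/\ell^2)=\Omega(w/\ell^3)$. □
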